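# Quadratic Gain Analysis of SISO LPV-FIR Models with Short Scheduling Windows Loses a Worst-Case Factor Asymptotic to $\sqrt{n/(2\log n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct state-space realization of a linear parameter-varying (LPV) input-output model allows the $\ell_2$-gain to be bounded by the bounded-real lemma without dynamic scheduling dependency. This paper determines how inaccurate this bound can be, and how much another realization can help. Single-input single-output finite-impulse-response models with $n$ bounded coefficient functions are considered under arbitrarily fast scheduling. It is shown that 1) the worst-case ratio of the certified gain to the true gain is $(1+o(1))\sqrt{n/(2\log n)}$, and 2) this value, including its constant, is unchanged if any linear realization and any quadratic storage function depending on a window of $L=o(\log n/\log\log n)$ scheduling samples are allowed. For longer windows, the squared ratio is determined up to a factor $O(\log\log n)$. The lower bound carries over to quadratic stability margins of autoregressive models.

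## 1 Introduction

Linear parameter-varying (LPV) models are often identified in input-output (IO) form, whereas most analysis tools require a state-space form. Kon, Tóth, van de Wijdeven, Heertjes and Oomen [1] study the direct realization, whose state consists of delayed inputs and outputs. They prove that it is reconstructible, give conditions for its reachability, and propose it for stability and dissipativity analysis. Its attraction is that its matrices depend on the current scheduling value only.

Such an analysis is based on a quadratic storage function, and therefore only yields an upper bound on the $\ell_2$-gain. The bound can be tightened by letting the storage function depend on a window of scheduling samples. For switched systems, it becomes exact as the window grows [2, 3]. The closest work is [3], which also gives converse results for the existence of quadratic storage functions. For decay rates of general switched systems with $n$ states, quadratic Lyapunov functions lose a factor $\sqrt n$ in the worst case [4], and accuracy guarantees with windows are given in [5].

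These results do not determine the loss for an IO model with one input and one output (SISO), in which the scheduling acts on a single row of the realization. Nor do they show whether the loss is caused by the direct realization. This paper settles both questions asymptotically for short windows and for the finite-impulse-response (FIR) models of [1], whose true and certified gains are always finite. The contributions are as follows.

- **C1** If the direct realization is completely reachable, no other realization certifies a smaller gain with the same window. For SISO FIR models with $n$ coefficients, a constant storage matrix loses at most a factor $(1+o(1))\sqrt{n/(2\log n)}$ (Section 3).
- **C2** A bank of circular convolutions is constructed whose largest output samples obey, for every input, a bound with the same leading term as for white noise (Section 4).
- **C3** The factor in C1 is asymptotically attained, for all realizations and windows of length $o(\log n/\log\log n)$. At least the same factor can be lost in the stability margin of an inverse FIR model (Section 5).

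The estimate in C2 is a one-sided restricted isometry bound. The two-sided bounds for random circulant matrices in [6] contain several logarithmic factors, which would hide both the order and the constant sought here.

#### Notation

$|\cdot|$ is the Euclidean norm, the size of a set, or the length of a word. Logarithms are natural and $H$ is Shannon entropy. $C$ is an absolute constant and $C_\varepsilon$ depends on $\varepsilon$ only; both may change between occurrences. Convolution on $\mathbb Z$ is written $*$, and on $\mathbb Z_m=\mathbb Z/m\mathbb Z$ it is written $\circledast$, both without normalization.

## 2 Problem Formulation

Consider the LPV-IO model
$$y_k=-\sum_{i=1}^{n_a}A_i(p_k)y_{k-i}+\sum_{i=0}^{n_b-1}B_i(p_k)u_{k-i},\tag{1}$$
with bounded coefficient functions on a set $\mathbb P$. Every signal $p:\mathbb Z\to\mathbb P$ is admissible. The model is FIR if $n_a=0$ and inverse FIR if $n_b=1$. Its direct realization has the state $x_k=(\bar y_k,\bar u_k)$, where $\bar y_k=(y_{k-1},\dots,y_{k-n_a})$ and $\bar u_k=(u_{k-1},\dots,u_{k-n_b+1})$. It is completely $N$-reachable if, for every $p$, any state can be steered to any other in $N$ steps. This holds for some $N$ for every FIR model, and for every inverse FIR model with $B_0=I$.

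A trajectory is *from rest* if its input, output and state vanish for all sufficiently negative $k$. The gain $\gamma$ is the least number such that $\sum_k|y_k|^2\le\gamma^2\sum_k|u_k|^2$ on all trajectories from rest.

**Definition 1** Let $r,s\ge0$, $L=r+s$ and $\mathbf p_k=(p_{k-r},\dots,p_{k+s})$. Let $\mathbf p^-$ and $\mathbf p^+$ be the first and last $L$ entries of $\mathbf p\in\mathbb P^{L+1}$. A *realization with window $(r,s)$* is a system
$$z_{k+1}=\mathcal F(\mathbf p_k)z_k+\mathcal G(\mathbf p_k)u_k,\qquad y_k=\mathcal H(\mathbf p_k)z_k+\mathcal J(\mathbf p_k)u_k$$
of any finite dimension with the same IO trajectories from rest as (1). A *certificate of level $\bar\gamma$* is a matrix function $P\succeq0$ on $\mathbb P^L$ such that
$$z_{k+1}^\top P(\mathbf p_k^+)z_{k+1}-z_k^\top P(\mathbf p_k^-)z_k+|y_k|^2\le\bar\gamma^2|u_k|^2\quad\text{for all }\mathbf p_k,z_k,u_k.\tag{2}$$
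The infimum of $\bar\gamma$ over all splits $L=r+s$, realizations and certificates is denoted by $\gamma_L$.

For $L=0$, (2) is the bounded-real inequality with a constant storage matrix. The case $(r,s)=(0,1)$ includes every parameter-dependent matrix $P(p_k)$. Clearly $\gamma\le\gamma_{L+1}\le\gamma_L$. The objective is to determine
$$\kappa(n,L)=\sup\ \gamma_L/\gamma,$$
where the supremum is over all $\mathbb P$ and all nonzero SISO FIR models with $n_b=n$.

## 3 Upper Bounds

This section establishes contribution C1. First, the choice of realization is removed from the problem.

**Lemma 2** *Let the direct realization be completely $N$-reachable for some $N$. If some realization with window $(r,s)$ has a certificate of level $\bar\gamma$, then so does the direct realization, with the same window.*

*Proof.* For $\mathbf q\in\mathbb P^L$, let $\mathcal R_{\mathbf q}$ be the span of the pairs $(z_0,x_0)$ on trajectories from rest with $\mathbf p_0^-=\mathbf q$. By reachability, every $x$ occurs in such a pair. Hence
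$$V_{\mathbf q}(x)=\min\{z^\top P(\mathbf q)z:(z,x)\in\mathcal R_{\mathbf q}\}$$
is a positive semidefinite quadratic form on the whole state space.

The pair $(z_0,x_0)$ depends on neither $p_s$ nor $u_0$. Thus, for any $\mathbf p$ and $u$, one step of both realizations maps a generating pair of $\mathcal R_{\mathbf p^-}$ into $\mathcal R_{\mathbf p^+}$, with equal outputs. By linearity, this holds for all $(z,x)\in\mathcal R_{\mathbf p^-}$. Applying (2) to the minimizing $z$ gives $V_{\mathbf p^+}(x_+)-V_{\mathbf p^-}(x)+|y|^2\le\bar\gamma^2|u|^2$, where $x_+$ is the next state. ∎

In this sense, the nonminimality of the direct realization costs nothing. The next result bounds the loss caused by the quadratic storage function itself. Let $\beta_d=\mathbb E\max_{i\le d}g_i^2$ for independent standard Gaussian variables $g_i$, so that $\beta_d=(2+o(1))\log d$.

**Theorem 3** *Consider an FIR model with $n_b>1$ and any numbers of inputs and outputs. Let $n_r$ be the dimension of the span of all rows of $\mathcal B(\bar p)=[B_0(\bar p)\ \cdots\ B_{n_b-1}(\bar p)]$, $\bar p\in\mathbb P$. Then*
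$$\gamma_0\le\big(\sqrt d+\sqrt{n_r/\beta_d}\big)\gamma\qquad\text{for }1\le d\le n_r.$$
*In particular, $\kappa(n,0)^2\le(1+o(1))\,n/(2\log n)$.*

*Proof.* The proof turns infeasibility of (2) into a Gaussian test input. Write $\phi_k=(u_k,x_k)$, so that $u_k=\Pi_0\phi_k$, $x_k=\Pi_-\phi_k$ and $x_{k+1}=\Pi_+\phi_k$. Let $\mathcal K$ be the closure of $\{\mathcal B(\bar p)^\top v:\bar p\in\mathbb P,\ |v|\le1\}$, and let $\mathcal Q=\{Q:Q\succeq cc^\top\ \forall c\in\mathcal K\}$.

Let $0<\bar\gamma<\gamma_0$. Then $\mathcal Q$ contains no matrix
$$\bar\gamma^2\Pi_0^\top\Pi_0+\Pi_-^\top P\Pi_--\Pi_+^\top P\Pi_+,\qquad P=P^\top.$$
Indeed, such a $P$ would satisfy (2), and $P\succeq0$ would follow because zero input drives the state to zero. Separate this affine space from $\mathcal Q$ by a symmetric matrix $T\ne0$. Since $\mathcal Q$ is closed under adding positive semidefinite matrices, $T\succeq0$. Since $P$ is free, $\Pi_-T\Pi_-^\top=\Pi_+T\Pi_+^\top$. The diagonal blocks of $T$ are therefore equal, and can be normalized to have trace one. Then
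$$\operatorname{tr}(TQ)\ge\bar\gamma^2\qquad\forall Q\in\mathcal Q.\tag{3}$$

Put $T_\varepsilon=T+\varepsilon I$ and draw $\phi_0\sim\mathcal N(0,T_\varepsilon)$. Then $x_1$ has the law of $x_0$. Draw each further $u_k$, given $x_k$, from the conditional law of $u_0$ given $x_0$. Every $\phi_k$ then has the law of $\phi_0$. Apply a long segment of this input, choosing each $p_k$ to nearly maximize $|y_k|$. Taking expectations and letting the length grow gives
$$\sigma^2:=\mathbb E\max_{c\in\mathcal K'}(c^\top g)^2\le\gamma^2(1+\varepsilon n_u),\tag{4}$$
where $\mathcal K'=T_\varepsilon^{1/2}\mathcal K$, $g$ is standard Gaussian, and $n_u$ is the number of inputs.

In the manner of Dvoretzky and Rogers [7], choose $c_i\in\mathcal K'$ successively at maximal distance $\lambda_i$ from the span of $c_1,\dots,c_{i-1}$. Then $\sigma\ge\lambda_1\ge\lambda_2\ge\cdots$. Given its predecessors, $c_i^\top g$ is Gaussian with variance $\lambda_i^2$. A nonzero mean only lowers the probability of a centered interval. Hence $\max_{i\le d}|c_i^\top g|$ stochastically dominates $\lambda_d\max_{i\le d}|g_i|$, and $\lambda_d^2\beta_d\le\sigma^2$.

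Let $E_1$ project orthogonally onto the span of $c_1,\dots,c_{d-1}$, and $E_2$ onto its orthogonal complement in the span of $\mathcal K'$. For $c\in\mathcal K'$ and $0<\theta<1$, Cauchy–Schwarz gives
$$cc^\top\preceq Q':=\lambda_1^2E_1/\theta+\lambda_d^2E_2/(1-\theta).$$
Insert $Q=T_\varepsilon^{-1/2}Q'T_\varepsilon^{-1/2}$ in (3), use $T\preceq T_\varepsilon$, and optimize $\theta$. This yields $\bar\gamma\le\sqrt d\,\lambda_1+\sqrt{n_r}\,\lambda_d$. The first claim follows from (4) as $\varepsilon\to0$. For the second, use $n_r\le n$ and take $d=\lceil n_r/\log^2n_r\rceil$, or $d=1$ if $n_r\le2$. ∎

The following elementary bound shows which window length certainly helps. It averages finite-horizon storage functions of the kind used in [3].

**Lemma 4** *It holds that $\kappa(n,L)^2\le1+(n-1)/(L+1)$.*

*Proof.* Let $V_k^j$ be the supremum of $\sum_{i=0}^{j-1}(y_{k+i}^2-\gamma^2u_{k+i}^2)$ over $u_k,\dots,u_{k+j-1}$. Since $x_k$ is reached from rest with input energy $|x_k|^2$, it holds that $0\le V_k^j\le\gamma^2|x_k|^2$. Thus $V_k^j$ is a quadratic form in $x_k$ that depends on $p_k,\dots,p_{k+j-1}$. Moreover, $V_k^{j+1}\ge y_k^2-\gamma^2u_k^2+V_{k+1}^j$. Summing over $j\le L$, the function $U_k=\sum_{j=0}^LV_k^j$ satisfies
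$$U_{k+1}-U_k+(L+1)(y_k^2-\gamma^2u_k^2)\le\gamma^2|x_k|^2.$$
The function $W_k=\sum_{i=1}^{n-1}(n-i)u_{k-i}^2$ satisfies $W_{k+1}-W_k=(n-1)u_k^2-|x_k|^2$. Hence $(U_k+\gamma^2W_k)/(L+1)$ is the required certificate. ∎

Lemma 4 improves on Theorem 3 once $L$ exceeds about $2\log n$. The next two sections show that windows of length $o(\log n/\log\log n)$ give no asymptotic improvement.

## 4 A Filter Bank with Small Peaks

This section establishes contribution C2. The filters have flat spectra and random phases. The difficulty is that the input is chosen after the filters, and can concentrate on frequencies where the phases are atypical. It is shown that few frequency sets can contribute to sparse peaks.

Put $\Lambda=\log m$, $i_*=\lceil\log_2m\rceil$ and $e(t)=\exp(2\pi\mathrm it/m)$. For $v:\mathbb Z_m\to\mathbb C^d$ with components $v_j$, define
$$\|v_j\|_q^q=\frac1m\sum_k|v_j(k)|^q,\qquad\|v\|^2=\sum_j\|v_j\|_2^2,\qquad\hat v(\omega)=\frac1m\sum_kv(k)e(-\omega k),$$
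$$S_i(v)=\{\omega\in\mathbb Z_m:|\hat v(\omega)|^2\ge2^{-i}\}.$$
The *density* of $v_j$ is $|\operatorname{supp}v_j|/m$. By Parseval's identity, $\|v\|\le1$ implies $\sum_i2^{-i}|S_i(v)|\le2$.

The first lemma is a multiscale relative of Chang's lemma [8]. Convex minimization is used to cover large spectra in [9], and the counting argument follows the mistake bounds for $p$-norm learning algorithms [10].

**Lemma 5** *Let $d\ge1$ and $0<\delta\le e^{-2}$. There are an alphabet $\Sigma$ with $\log(2|\Sigma|)\le C(\Lambda+d)$, and sets $T(w,i)\subseteq\mathbb Z_m$ indexed by words $w$ over $\Sigma$ and $0\le i\le i_*$, with the following properties. Each $T(w,i)$ has at most $16\cdot2^i$ elements, and is empty if $w$ is empty. For every $v:\mathbb Z_m\to\mathbb C^d$ with $\|v\|\le1$ and all densities at most $\delta$, there are words $w_i$ with*
$$S_i(v)\subseteq T(w_i,i),\qquad\sum_{i=0}^{i_*}2^{-i}|w_i|\le C\delta\log(1/\delta).$$

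*Proof.* Let $q=1+1/\log(1/\delta)$ and $\Phi(f)=\sum_j\|f_j\|_q^2$. Hölder's inequality gives
$$\Phi(v)\le\delta^{2/q-1}\le e^2\delta,\qquad|\hat f(\omega)|^2\le\Phi(f).$$
The uniform convexity inequality of [11], valid for $1<q\le2$, gives
$$\Phi\Big(\frac{f+f'}2\Big)\le\frac{\Phi(f)+\Phi(f')}2-\frac{q-1}4\Phi(f'-f).$$
Hence, if $f$ minimizes $\Phi$ on a convex set containing $f'$, then
$$\Phi(f')-\Phi(f)\ge\tfrac12(q-1)\Phi(f'-f).\tag{5}$$

Fix a $\frac12$-net of the unit sphere of $\mathbb C^d$ with at most $25^d$ points. A letter is a triple $(\omega,\theta,i)$ with $\theta$ in the net. It represents the constraint $\operatorname{Re}\theta^*\hat f(\omega)\ge2^{-i/2}/2$. Let $f_w$ be the unique minimizer of $\Phi$ subject to $\|f\|\le1$ and the constraints in $w$, with $f_w=0$ if these are infeasible. Set
$$T(w,i)=\{\omega:|\hat f_w(\omega)|\ge2^{-i/2}/4\}.$$
Its size is bounded by Parseval's identity.

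Start from the empty word and treat $i=0,\dots,i_*$ in order. While some $\omega\in S_i(v)$ lies outside $T(w,i)$, append a letter $(\omega,\theta,i)$ whose constraint is satisfied by $v$. The net contains such a $\theta$. This changes $\hat f_w(\omega)$ by at least $2^{-i/2}/4$, so by (5) it raises $\Phi(f_w)$ by at least $(q-1)2^{-i}/32$. Since $v$ stays feasible, $\Phi(f_w)\le e^2\delta$ throughout.

Each stage therefore ends, with a word $w_i$, and
$$\sum_i2^{-i}(|w_i|-|w_{i-1}|)\le32e^2\delta\log(1/\delta),$$
where $|w_{-1}|=0$. The sum $\sum_i2^{-i}|w_i|$ is at most twice the left-hand side. ∎

One budget thus pays for all scales together. The next lemma removes the dependence on the number of components. Fix $\alpha\ge1$ and put
$$J=\lceil m\Lambda^2\rceil,\qquad\Delta=\alpha\log\Lambda/\Lambda,\qquad\delta_0=\sqrt\alpha/\Lambda.$$
Let $\mathcal V$ be the set of $v:\mathbb Z_m\to\mathbb C^J$ with $\|v\|\le1$ whose densities are each at most $\delta_0$ and sum to at most $\Delta$.

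**Lemma 6** *If $m$ is sufficiently large in terms of $\alpha$, every random $v\in\mathcal V$ with finitely many values satisfies*
$$\sum_{i<i_*}2^{-i}H(S_i(v))\le C\sqrt\alpha\log\Lambda.$$

*Proof.* Comparison with the distribution $2^{-|w|-1}|\Sigma|^{-|w|}$ shows that a random word satisfies
$$H(w)\le\mathbb E|w|\log(2|\Sigma|)+\log2.\tag{6}$$
For each $\delta\in\{\delta_0,\delta_0/2,\dots\}$ with $\delta>\Lambda^{-5}$, form a class from the components with density in $(\delta/2,\delta]$. There are $O(\log\Lambda)$ such classes. The remaining components have density at most $\Lambda^{-5}$ and form the *light* class. Normalize each nonzero restriction of $v$ to a class to norm one. Then $|\hat v|^2$ is at most a convex combination of the squared spectra of these restrictions. It therefore suffices to cover the sets $S_i$ of the restrictions.

*The classes indexed by $\delta$.* Such a class has at most $d=\lceil2\Delta/\delta\rceil$ components. Pad it with zeros and apply Lemma 5. By (6), the entropies of its covers, weighted by $2^{-i}$, sum to at most $C\delta(\Lambda+\Delta/\delta)\log\Lambda+C$. For large $m$, the total over these classes is at most
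$$C(\delta_0\Lambda+\Delta\log\Lambda+1)\log\Lambda\le C\sqrt\alpha\log\Lambda.$$

*The light class.* Write its nonzero components as $\sqrt{\mu_j}f_j$, with $\|f_j\|_2=1$ and $\sum\mu_j\le1$. Apply Lemma 5 to each $f_j$, with $d=1$ and $\delta=\Lambda^{-5}$. This gives words $w_{jl}$ and sets $T_{jl}=T(w_{jl},l)$ with
$$|\hat f_j|^2\le2^{-i_*}+2\sum_{l\le i_*}2^{-l}\mathbf 1_{T_{jl}}.$$
For $i<i_*$, each $\omega$ in the set $S_i$ of this class thus satisfies $\sum_{j,l}\mu_j2^{i-l}\mathbf 1_{T_{jl}}(\omega)\ge1/4$.

Select the pairs $(j,l)$ independently with probabilities $\min(1,8\Lambda\mu_j2^{i-l})$. Each such $\omega$ remains uncovered with probability at most $m^{-2}$. The selected sets have expected total size at most $C\Lambda^22^i$. Their words have expected total length at most $C\Lambda^{-3}2^i$. By Markov's inequality, some selection covers $S_i$ and exceeds neither bound by more than a factor three. Fix one for every value of $v$.

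The resulting cover is described by listing the nonempty selected words, each followed by its index $l$. By (6), its entropy is at most $C\Lambda^{-2}2^i+\log2$. The weighted sum over $i<i_*$ is at most $C$.

*From covers to sets.* The union $T_i$ of all covers contains $S_i(v)$ and has size at most $C\Lambda^22^i$. Comparison with the random subset that keeps each element with probability $\Lambda^{-3}$ gives
$$H(S_i(v)\mid T_i)\le3\log\Lambda\;\mathbb E|S_i(v)|+2\Lambda^{-3}\,\mathbb E|T_i|.$$
The weighted sum of these terms is at most $6\log\Lambda+C$. Adding the three contributions completes the proof. ∎

The filter bank can now be constructed. Its analysis controls a data-dependent choice by its entropy at each scale, as in [12], and uses a sequential coupling of the kind used in [13].

**Theorem 7** *For every $\varepsilon\in(0,1)$ and all sufficiently large $m$, there are $\xi_1,\dots,\xi_J\in\mathbb R^{\mathbb Z_m}$ such that*
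$$(1-\varepsilon)JI\preceq\sum_j\xi_j\xi_j^\top\preceq(1+\varepsilon)JI,\tag{7}$$
*and, for all $u\in\mathbb R^{\mathbb Z_m}$ and all $K\subseteq\{1,\dots,J\}\times\mathbb Z_m$,*
$$\sum_{(j,k)\in K}(\xi_j\circledast u)_k^2\le\big((2+\varepsilon)|K|\log m+C_\varepsilon m\log\log m\big)|u|^2.\tag{8}$$

*Proof.* Let $G$ be a $J\times m$ array of independent standard Gaussian variables. Let $\varphi(t)=\exp(2\pi\mathrm i\Pr(G_{11}\le t))$, which is $\sqrt{2\pi}$-Lipschitz. The numbers $\zeta_{j\omega}=\varphi(G_{j\omega})$ are independent and uniform on the unit circle. With $\zeta_\omega\in\mathbb C^J$ denoting a column and $a\in\mathbb C^m$, define
$$Y^a(k)=\sum_\omega a_\omega\zeta_\omega e(\omega k),\qquad\langle v,Y^a\rangle=\frac1m\sum_kv(k)^*Y^a(k)=\sum_\omega a_\omega\hat v(\omega)^*\zeta_\omega.$$
Let $\Xi$ be the maximum of $|\langle v,Y^a\rangle|$ over $v\in\mathcal V$ and $|a|\le1$. Steps 1–3 show that, for fixed $\alpha$ and $m\to\infty$,
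$$\mathbb E\,\Xi\le(1+o(1))\sqrt{\Delta\Lambda}+C\alpha^{1/4}\sqrt{\log\Lambda}.\tag{9}$$

*Step 1: describing a maximizer.* By compactness, there is a measurable function $(v,a)$ of $G$, with finitely many values, such that $|\langle v,Y^a\rangle|\ge\Xi-1$. Define
$$S_i'=S_i(v)\cup\{\omega:|a_\omega|^2\ge\Lambda2^{-i}\}\quad(0\le i<i_*),\qquad S'_{i_*}=\mathbb Z_m,$$
and $\Omega_i=S_i'\setminus S'_{i-1}$, with $S'_{-1}=\emptyset$. Then $\sum_i2^{-i}|\Omega_i|\le4$, and
$$|\hat v(\omega)|^2\le2^{1-i},\qquad|a_\omega|^2\le\Lambda2^{1-i}\qquad\text{on }\Omega_i.\tag{10}$$
On $\Omega_i$, round the real and imaginary parts of $a_\omega$ toward zero to multiples of $2^{-i/2}/\Lambda$. The result $\tilde a$ satisfies $|\tilde a|\le1$ and $|a-\tilde a|\le3/\Lambda$. Thus
$$(1-3/\Lambda)\,\Xi\le|\langle v,Y^{\tilde a}\rangle|+1.\tag{11}$$

Let $\sigma_i=(\Omega_i,\tilde a|_{\Omega_i})$ and $\eta_i=H(\sigma_i\mid\sigma_{<i})$. Then
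$$\sum_i2^{-i}\eta_i\le C\sqrt\alpha\log\Lambda.\tag{12}$$
Indeed, Lemma 6 accounts for the sets $S_i(v)$. The sets $\{|a_\omega|^2\ge\Lambda2^{-i}\}$ have weighted total size at most $2/\Lambda$, so they contribute at most $C$ by (6). Finally, by (10), each rounded coefficient has at most $C\Lambda^3$ possible values, which contributes $C\log\Lambda$.

*Step 2: coupling to fresh phases.* Let $X_i$ be the subarray of $G$ with columns in $\Omega_i$. Reveal $\sigma_0,X_0,\sigma_1,X_1,\dots$ in this order. On the event that $\sigma_{\le i}$ has a given value, $X_{\le i}$ is a fixed subarray of $G$. Hence the joint density of $(\sigma_{\le i},X_{\le i})$, with respect to counting measure and standard Gaussian measure, is at most one.

This density factors as $\prod_{l\le i}b_lg_l$. Here $b_l$ is the conditional probability of $\sigma_l$, and $g_l$ is the conditional density of $X_l$, each given everything revealed before it. The relative entropies $D_l=\mathbb E\log g_l$ are nonnegative, and $\mathbb E\log(1/b_l)=H(\sigma_l\mid\sigma_{<l},X_{<l})\le\eta_l$. Therefore $D_i\le\sum_{l\le i}\eta_l$.

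Talagrand's inequality [13] states the following. If $X$ has density $g$ with respect to standard Gaussian measure, the increasing triangular map turns $X$ into a standard Gaussian $X'$ with $\mathbb E|X-X'|^2\le2\mathbb E\log g(X)$. This map is built from conditional distribution functions, so it depends measurably on parameters. Applying it conditionally gives arrays $X_i'$ that are functions of $(\sigma_{\le i},X_{\le i})$, are standard Gaussian given $(\sigma_{\le i},X_{<i})$, and satisfy $\mathbb E|X_i-X_i'|^2\le2D_i$.

Apply $\varphi$ to these arrays to obtain phases $\zeta'$, and put $Y'(k)=\sum_\omega\tilde a_\omega\zeta'_\omega e(\omega k)$. By Cauchy–Schwarz, (10) and (12),
$$\mathbb E|\langle v,Y^{\tilde a}-Y'\rangle|^2\le\mathbb E\sum_\omega|\hat v(\omega)|^2|\zeta_\omega-\zeta'_\omega|^2\le C\sum_i2^{-i}D_i\le C\sqrt\alpha\log\Lambda.\tag{13}$$

*Step 3: the fresh phases.* A uniform phase $\chi$ satisfies $\mathbb E\exp(\operatorname{Re}c\chi)\le\exp(|c|^2/4)$. The coefficients on $\Omega_i$ are revealed before $X_i'$, and $|\tilde a|\le1$. The exponential supermartingale thus gives $\mathbb E\exp(\operatorname{Re}cY'_j(k))\le\exp(|c|^2/4)$ for all $c\in\mathbb C$. Chernoff's bound in $N=\lceil\Lambda\rceil$ equally spaced directions yields
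$$\Pr(|Y'_j(k)|>t)\le N\exp(-t^2\cos^2(\pi/N)).$$
Put $t_0=\sqrt{\log(JN)}/\cos(\pi/N)=(1+o(1))\sqrt\Lambda$. Integrating the tail gives $\mathbb E(|Y'_j(k)|-t_0)_+^2\le2/J$. Since $\sum_j\|v_j\|_1\le\sqrt\Delta$,
$$\mathbb E|\langle v,Y'\rangle|\le t_0\sqrt\Delta+\mathbb E\Big(\frac1m\sum_{j,k}(|Y'_j(k)|-t_0)_+^2\Big)^{1/2}\le t_0\sqrt\Delta+\sqrt2.$$
Together with (11) and (13), this proves (9).

*Step 4: arbitrary sets.* Let $|K|\le\Delta m$. At most $\Delta/\delta_0=\sqrt\alpha\log\Lambda$ indices $j$ occur more than $\delta_0m$ times in $K$, and each has $\|Y^a_j\|_2=|a|$. Every unit vector supported on the rest of $K$ lies in $\mathcal V$. Hence
$$\frac1m\sum_{(j,k)\in K}|Y^a_j(k)|^2\le(\Xi^2+\sqrt\alpha\log\Lambda)|a|^2.$$
Recall that $\Delta\Lambda=\alpha\log\Lambda$, and choose $\alpha$ large in terms of $\varepsilon$. By (9) and Markov's inequality, the bracket is at most $(1+\varepsilon/4)\Delta\Lambda$ with probability bounded away from zero as $m\to\infty$. On this event, split an arbitrary $K$ into at most $|K|/\lfloor\Delta m\rfloor+1$ sets of size at most $\Delta m$. For large $m$, this gives
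$$\sum_{(j,k)\in K}|Y^a_j(k)|^2\le(1+\varepsilon/2)\Lambda(|K|+\Delta m)|a|^2.\tag{14}$$

*Step 5: real filters.* Define $\xi_j(i)=\sqrt{2/m}\operatorname{Re}\sum_\omega\zeta_{j\omega}e(\omega i)$. For real $u$ and $a=\sqrt m\,\hat u$, it holds that $|a|=|u|$ and $\xi_j\circledast u=\sqrt2\operatorname{Re}Y^a_j$. Thus (14) implies (8).

The matrices $\xi_j\xi_j^\top$ are independent, with mean $I$ and norm at most $2m$. By the matrix Chernoff inequality [14], (7) fails with probability at most $2m\exp(-\varepsilon^2J/(6m))$, which tends to zero. Both properties therefore hold for some $G$. ∎

## 5 Lower Bounds

This section turns the filter bank into LPV-IO models, which is contribution C3. Fix $\varepsilon\in(0,1/8)$, take the filters of Theorem 7, and put $h=\lceil\varepsilon m\rceil$. For $0\le i<m$, define
$$\psi(i)=\frac1h\big|\{b\in\{0,\dots,h-1\}:0\le i-b\le m-h\}\big|,\qquad c_j(i)=\psi(i)\xi_j(i).$$
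For an integer $\ell\ge1$, consider the SISO FIR model
$$y_k=\sum_{j=1}^J\sum_{b=0}^{\ell-1}p_k^{(j,b)}(c_j*u)_{k-b},\qquad\mathbb P=\Big\{\bar p\in\mathbb R^{J\ell}:\sum_{j,b}|\bar p^{(j,b)}|\le1\Big\},\tag{15}$$
with $n_b=m+\ell-1$. The delay $b$ allows the scheduling to hold one filter output for $\ell$ steps. This is what defeats a window much shorter than $\ell$. Define also
$$\tau=\min\{\operatorname{tr}Q:Q\succeq c_jc_j^\top\ \forall j\}.$$

**Lemma 8** *For $m$ sufficiently large in terms of $\varepsilon$, and all $\ell\ge1$ and $L\ge0$, model (15) satisfies*
$$\gamma^2\le m\big((2+\varepsilon)\log m+C_\varepsilon\ell\log\log m\big),\qquad\tau\ge(1-7\varepsilon)m^2,\qquad\gamma_L^2\ge\frac{\ell}{\ell+L}\,\tau.$$

*Proof. The true gain.* Let $u^t$ be the restriction of $u$ to $[t-m+h,t]$, regarded as a signal on $\mathbb Z_m$. Then $\sum_t|u^t|^2\le m\sum_ku_k^2$ and, by the definition of $\psi$,
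$$(c_j*u)_k=\frac1h\sum_{t=k-h+1}^k(\xi_j\circledast u^t)_k.$$
Let $M_k=\max_j|(c_j*u)_k|$, attained at $j(k)$. For each $k'$, there is a $k\in(k'-\ell,k']$ with $|y_{k'}|\le M_k$. Assign $k'$ to such a $k$, and let $N_k$ count the times assigned to $k$. Then $N_k\le\ell$, and any $h$ consecutive $N_k$ sum to at most $h+\ell$. By convexity,
$$\sum_ky_k^2\le\frac1h\sum_t\sum_{k=t}^{t+h-1}N_k(\xi_{j(k)}\circledast u^t)_k^2.$$
For fixed $t$, apply (8) to the sets $\{(j(k),k):t\le k<t+h,\ N_k\ge l\}$ for $l=1,\dots,\ell$. This bounds the inner sum by
$$\big((2+\varepsilon)(h+\ell)\log m+C_\varepsilon\ell m\log\log m\big)|u^t|^2.$$
The first claim follows since $h\ge\varepsilon m$.

*The trace.* It holds that $0\le\psi\le1$, with $\psi=1$ on at least $(1-2\varepsilon)m$ points. By (7),
$$\sum_jc_jc_j^\top\preceq(1+\varepsilon)JI,\qquad\sum_j|c_j|^2\ge(1-\varepsilon)(1-2\varepsilon)Jm.$$
If $Q\succeq c_jc_j^\top$ for all $j$, then
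$$(1+\varepsilon)J\operatorname{tr}Q\ge\sum_jc_j^\top Qc_j\ge\sum_j|c_j|^4\ge(1-\varepsilon)^2(1-2\varepsilon)^2Jm^2,$$
which gives the second claim.

*The certified gain.* By Lemma 2, it suffices to consider a certificate of level $\bar\gamma$ for the direct realization. Let $P_0=P(0,\dots,0)$ and fix $j$. Set $p_k^{(j,k)}=1$ for $0\le k<\ell$, and set all other scheduling entries to zero. Then $y_0=\dots=y_{\ell-1}=(c_j*u)_0$, and the storage matrix equals $P_0$ at times $-s$ and $\ell+r$. Summing (2) between these times gives
$$x_{-s}^\top P_0x_{-s}-x_{\ell+r}^\top P_0x_{\ell+r}+\bar\gamma^2\sum_{k=-s}^{\ell+r-1}u_k^2\ge\ell\,(c_j*u)_0^2.$$
The left-hand side is a positive semidefinite quadratic form in the input samples that does not depend on $j$. Both states are subvectors of the input, so their traces cancel and the form has trace $(\ell+L)\bar\gamma^2$. Its principal submatrix on $u_0,\dots,u_{1-m}$ dominates $\ell c_jc_j^\top$ for every $j$. Hence $(\ell+L)\bar\gamma^2\ge\ell\tau$. ∎

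The storage function has to provide for all $J$ filters at once. The model can only use one at each time, which yields no more than the factor $2\log m$ of a Gaussian maximum. The main result follows from this difference.

**Theorem 9** *For every $\varepsilon\in(0,1)$, all sufficiently large $n$, and all $L\ge0$, there is a nonzero SISO FIR model with $n_b=n$, depending linearly on a scheduling vector in a polytope, for which*
$$\frac{\gamma_L^2}{\gamma^2}\ge\frac{(1-\varepsilon)\,n}{2\log n+C_\varepsilon(L+1)\log\log n}.\tag{16}$$
*Consequently, if $L=o(\log n/\log\log n)$, then*
$$\kappa(n,L)=(1+o(1))\sqrt{\frac n{2\log n}}.$$
*Uniformly in $L$, $\kappa(n,L)^2$ is within a factor $O(\log\log n)$ of $1+n/(L+\log n)$.*

*Proof.* It suffices to prove (16) for small $\varepsilon$, with $1-C\varepsilon$ in the numerator. Let $\ell=\lceil(L+1)/\varepsilon\rceil$. If $\ell>\varepsilon n$, the right-hand side is at most one for $C_\varepsilon\ge2/\varepsilon^2$, and any nonzero model of the stated form will do. Otherwise, take (15) with $m=n-\ell+1\ge(1-\varepsilon)n$. Since $\ell/(\ell+L)\ge1-\varepsilon$, Lemma 8 gives (16). The remaining claims follow from Theorem 3, Lemma 4 and $1\le\kappa(n,L)\le\kappa(n,0)$. ∎

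Theorem 9 limits every attempt to improve the analysis by changing the realization. With a short window, additional states, nonlinear or dynamic dependency, and parameter-dependent quadratic storage do not improve even the leading constant of the worst case.

Next, the construction is transferred to inverse FIR models. For $L=0$, the result applies to the stability test with a constant Lyapunov matrix proposed in [1].

**Corollary 10** *Let $\varepsilon>0$ and $L=o(\log n/\log\log n)$. For large $n$, there are a polytope $\mathbb P$ and a linear map $a:\mathbb P\to\mathbb R^n$ such that the SISO model*
$$y_k=\rho\,a(p_k)^\top\bar y_k+u_k,\qquad n_a=n,$$
*has the following properties.*

1. *For $0\le\rho<1$, its gain is at most $1/(1-\rho)$ and all free responses tend to zero.*
2. *For $\rho\ge(1+\varepsilon)\sqrt{2\log n/n}$, it has $\gamma_L=\infty$. Moreover, no function $\bar y_k^\top P(\mathbf p_k^-)\bar y_k$ with $P\succ0$ and window length $L$ is nonincreasing along all free responses.*

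*Proof.* Take (15) with a small parameter $\varepsilon'$, with $\ell=\lceil(L+1)/\varepsilon'\rceil$ and $m=n-\ell-L+1$. Denote its gain by $\gamma_*$, and define
$$a(p_k)^\top\bar y_k=\gamma_*^{-1}\sum_{j,b}p_k^{(j,b)}(c_j*y)_{k-L-1-b}.$$
This causal operator on $y$ has gain at most one, so the triangle inequality on finite horizons gives the bound $1/(1-\rho)$. Every state is reachable from rest, so all free responses are square summable. This proves the first claim.

For the second claim, suppose that a certificate or a Lyapunov function exists. By Lemma 2, some $V_k=\bar y_k^\top P(\mathbf p_k^-)\bar y_k$ then satisfies $V_{k+1}-V_k\le-\nu y_k^2$ for $u=0$. Here either $\nu=1$ and $P\succeq0$, or $\nu=0$ and $P\succ0$. Let $F$ be the downward shift and $P_0=P(0,\dots,0)$. Zero scheduling gives $F^\top P_0F\preceq P_0$, so the diagonal of $P_0$ is nonincreasing. Put $\Theta=\sum_{i=r+1}^{r+\ell}(P_0)_{ii}$.

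Use the scheduling from the last part of the proof of Lemma 8, with independent random signs on $p_0,\dots,p_{\ell-1}$. Let $x$ be the state at time $-s$, and let $x'=(x_{r+1},\dots,x_{r+m})$ collect the indicated entries. Each of $y_0,\dots,y_{\ell-1}$ equals $\pm(\rho/\gamma_*)c_j^\top x'$. At time $\ell+r$, these outputs occupy positions $r+1,\dots,r+\ell$ of the state. Summing the decrease of $V_k$ and averaging over the signs gives
$$x^\top\big(P_0-(F^{\ell+L})^\top P_0F^{\ell+L}\big)x\ge(\Theta+\nu\ell)(\rho/\gamma_*)^2(c_j^\top x')^2.$$
On the coordinates beyond $r$, the trace of the left-hand form is $\sum_{i=r+1}^{r+\ell+L}(P_0)_{ii}\le(\ell+L)\Theta/\ell$. Since $\Theta+\nu\ell>0$, Lemma 8 yields
$$\rho^2\le\frac{(\ell+L)\gamma_*^2}{\ell\,\tau}\le(1+C\varepsilon'+o(1))\frac{2\log n}n.$$
For small $\varepsilon'$, this contradicts the assumption on $\rho$. ∎

A completely reachable model can thus fail these stability tests even though its coefficients can be multiplied by nearly $\sqrt{n/(2\log n)}$ without losing stability. Table 1 collects the results for FIR models.

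*Table 1. Worst-case squared ratio $\kappa(n,L)^2$ as $n\to\infty$.*

| Window | Lower bound | Upper bound |
|---|---|---|
| $L=o(\log n/\log\log n)$ | $(1-o(1))\dfrac n{2\log n}$ | $(1+o(1))\dfrac n{2\log n}$ |
| Any $L$ | $\max\Big\{1,\dfrac{n/C}{\log n+L\log\log n}\Big\}$ | $1+\dfrac{Cn}{\log n+L}$ |

## 6 Examples

Two examples show which features of (15) are essential.

### 6.1 A scheduled delay

Consider $y_k=u_{k-p_k}$ with $\mathbb P=\{0,\dots,n-1\}$. Its filters form an orthonormal basis, so they are as evenly spread as those in (7). The function $W_k$ from Lemma 4 certifies $\gamma_0^2\le n$. However, a unit impulse with $p_k=k$ for $0\le k<n$ gives $\gamma^2\ge n$, so nothing is lost. Evenly spread filters therefore do not suffice. The scheduling must also be unable to collect the same input energy many times, which is the purpose of (8).

### 6.2 One scheduling variable

Replace $p_k$ in (15) by $\Gamma(p_k)$ with $p_k\in[0,1]$, where $\Gamma$ is a continuous piecewise affine path in $\mathbb P$ through the origin and all vertices. The gain does not increase, and all scheduling signals used in Section 5 remain available. Hence the bounds of Theorem 9 and Corollary 10 also hold with one scheduling variable and piecewise affine coefficient functions.

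For affine coefficient functions, many scheduling variables are necessary. A single-output model with $n_p$ of them has $n_r\le n_p+1$, so Theorem 3 bounds its loss independently of $n_b$.

## 7 Conclusion

For SISO LPV-FIR models with $n$ coefficients under arbitrarily fast scheduling, the bounded-real lemma on the direct realization overestimates the gain by a worst-case factor asymptotic to $\sqrt{n/(2\log n)}$. No linear realization with a quadratic storage function and a window of length $o(\log n/\log\log n)$ has an asymptotically better worst case. At least the same factor can be lost in the stability margin of an inverse FIR model.

Two questions are left open. The first is whether the factor $\log\log n$ can be removed for longer windows. The second is whether the bound for stability margins is sharp.

## References

[1] J. Kon, R. Tóth, J. van de Wijdeven, M. Heertjes and T. Oomen, "A direct state-space realization of discrete-time linear parameter-varying input-output models," arXiv preprint, Feb. 2025.

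[2] J.-W. Lee and G. E. Dullerud, "Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[3] M. Philippe, R. Essick, G. Dullerud and R. Jungers, "Extremal storage functions and minimal realizations of discrete-time linear switching systems," arXiv:1609.05779, 2016.

[4] T. Ando and M.-H. Shih, "Simultaneous contractibility," *SIAM J. Matrix Anal. Appl.*, vol. 19, 1998.

[5] A. A. Ahmadi, R. Jungers, P. A. Parrilo and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, 2014.

[6] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[7] A. Dvoretzky and C. A. Rogers, "Absolute and unconditional convergence in normed linear spaces," *Proc. Natl. Acad. Sci. USA*, vol. 36, 1950.

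[8] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, vol. 113, 2002.

[9] J. R. Lee, "Covering the large spectrum and generalized Riesz products," *SIAM J. Discrete Math.*, vol. 31, 2017.

[10] A. J. Grove, N. Littlestone and D. Schuurmans, "General convergence results for linear discriminant updates," *Machine Learning*, vol. 43, 2001.

[11] K. Ball, E. A. Carlen and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[12] A. R. Asadi, E. Abbe and S. Verdú, "Chaining mutual information and tightening generalization bounds," *Advances in Neural Information Processing Systems*, 2018.

[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
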